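# Computing a Maximum Independent Set in a t-perfect Graph with Pebbles

Claude

*Autonomous unpublished manuscript*

**Abstract**

Eisenbrand, Funke, Garg and Könemann proved that a maximum cardinality stable set of a $t$-perfect graph with $n$ vertices and $m$ edges can be computed combinatorially with $O(n^6 m\log n)$ arithmetic operations. We give a short, self-contained proof of this theorem. Our algorithm keeps a pile of pebbles on each vertex and has three moves: take pebbles from an overloaded edge or odd cycle, put a pebble on every remaining vertex, or delete the lighter end of an edge. A single potential function bounds the number of moves. The algorithm needs $O(n^4 m\log n)$ operations on integers of $O(\log n)$ bits.

## 1 Introduction

Let $G=(V,E)$ be a simple graph with $n$ vertices and $m$ edges. A set of vertices is *stable*, or *independent*, if it spans no edge, and $\alpha(G)$ denotes the largest size of such a set. Isolated vertices belong to every maximum stable set and can be set aside. We therefore assume that $G$ is nonempty and has none, so that $2\le n\le 2m$. For $y\in\mathbb R^V$ and $A\subseteq V$ we write $y(A)=\sum_{v\in A}y_v$.

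Let $\mathcal C$ be the family of all edges and odd cycles of $G$, each viewed as a set of vertices. A stable set contains at most $\lfloor |C|/2\rfloor$ vertices of any $C\in\mathcal C$. Its characteristic vector therefore lies in the polytope

$$
(1.1)\qquad P(G)=\bigl\{\,y\in\mathbb R^V_{\ge 0}\;:\;y(C)\le\lfloor |C|/2\rfloor\ \text{ for all } C\in\mathcal C\,\bigr\}.
$$

The graph is *$t$-perfect* if $P(G)$ is the convex hull of the characteristic vectors of its stable sets.¹ The notion goes back to Chvátal [4].

Maximum stable sets of $t$-perfect graphs can be found in polynomial time with the ellipsoid method [9]. Eisenbrand, Funke, Garg and Könemann [7] gave the first algorithm that is *combinatorial* in the following sense, which we adopt. It calls no linear programming solver and no routine from linear algebra or convex geometry, and it performs only elementary arithmetic on numbers of polynomial length. Their algorithm uses $O(n^6m\log n)$ operations on numbers of $O((n\log n)^2)$ bits.

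**1.1 Main results.** We give a simpler proof of the theorem of [7], with better bounds. A maximum cardinality stable set of any $t$-perfect graph can be computed combinatorially with $O(n^4m\log n)$ operations on integers of $O(\log n)$ bits (Theorem 4.1).

The proof in [7] develops a primal-dual approximation scheme for fractional set cover, implements it with a minimum-ratio odd cycle routine, and bounds the length of the resulting fractions. This yields the number $\alpha(G)$. The authors then prove that $t$-perfection is hereditary and rerun the scheme on up to $n$ subgraphs to find a stable set.

Our proof keeps only a shortest path routine. Two observations replace the rest.

* Suppose that $y\in P(G)$ and $y(V)>k-\frac12$. The lighter end of any edge has value at most $\frac12$, and setting this value to zero leaves a total above $k-1$. By $t$-perfection, some stable set of size $k$ avoids that end. Thus a coarse fractional solution already names a vertex to delete.
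* Such points can be reached by unit steps on an integer grid, with progress measured by the distance to a stable set of size $k$. If we measure against a set that survives the deletions, then deletions also count as progress, and one potential covers the entire run.

**1.2 Related work.** The closest earlier work is [7], the only previous combinatorial algorithm for all $t$-perfect graphs that we know of. It also surveys the algorithms for subclasses. The reduction of odd cycle separation to shortest paths is due to Gerards and Schrijver [8] and Grötschel, Lovász and Schrijver [9]. We include its proof in Section 2.

The idea behind our potential is classical. Correcting a violated inequality brings a point closer to every solution, as in the relaxation method of Agmon [1] and Motzkin and Schoenberg [12] and in Novikoff's analysis of the perceptron [13]. Switching between constraint steps and objective steps goes back to Polyak [14]. Relaxation methods have given polynomial algorithms for special linear systems [3, 11].

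Dadush, Hojny, Huiberts and Weltge [5] give a simple method for optimization with a separation oracle. It could replace the set cover scheme of [7], but it returns a fractional point, so a second stage would still be needed. What we add to this line of work is the integer form of the steps and their combination with the deletion rule under one potential.

Two recent algorithms for other graph classes have points in common with ours. For perfect graphs, Ahmadi, Kothari and Tang [2] test a target size by running an iteration for a fixed number of steps, and analyze it by a potential measured against an unknown colouring. They use multiplicative weights and a separate self-reduction. For even-hole-free graphs, Hoang [10] repeatedly deletes one end of an edge, chosen by a structural argument.

¹ In [7] the inequalities are also imposed for odd closed walks, with vertices counted with multiplicity. This gives the same polytope. An odd closed walk that repeats a vertex splits into a shorter odd closed walk and an even one, and the vertices of the even one pair off into edges.

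## 2 Finding an overloaded edge or odd cycle

Throughout the paper we fix

$$N=2n+1 .$$

We think of a vector $x\in\mathbb Z^V_{\ge0}$ as placing $x_v$ pebbles on each vertex $v$. A set $C\in\mathcal C$ is *overloaded* if $x(C)>N\lfloor |C|/2\rfloor$. Thus $x/N\in P(G)$ exactly when no set is overloaded.

We use Dijkstra's algorithm with one bucket for each distance [6]. In a graph with $p$ nodes, $q$ edges and nonnegative integer lengths, it finds shortest paths from a given source to all nodes at distance less than $N$ in time $O(p+q+N)$.

**Lemma 2.1.** *Given $x\in\mathbb Z^V_{\ge0}$, one can find an overloaded set, or establish that there is none, with $O(nm)$ operations.*

*Proof.* Check the edges first. If none is overloaded, the lengths $\ell(uv)=N-x_u-x_v$ are nonnegative. An odd cycle $C$ has length $N|C|-2x(C)$, so it is overloaded exactly when its length is less than $N$.

Form a bipartite graph with two *twins* $v',v''$ for each $v\in V$, and with edges $u'v''$ and $u''v'$ of length $\ell(uv)$ for each $uv\in E$. An odd cycle through $v$ lifts to a $v'$–$v''$ path of the same length. Conversely, follow any $v'$–$v''$ path up to the first node whose twin it has already visited. The piece between these twins projects to an odd cycle of $G$ that is no longer than the path.

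It therefore suffices to look for a $v'$–$v''$ path of length less than $N$ for each $v\in V$. Each of these $n$ searches takes time $O(n+m+N)=O(m)$. ∎

## 3 Finding a stable set of given size in a t-perfect graph

Let $G$ be $t$-perfect and let $k\in\{1,\dots,n\}$. The following procedure maintains the pebbles $x$ and the set $U$ of vertices not yet deleted.

> **Pebble$(k)$.** Start with $U=V$ and $x=0$. While $U$ spans an edge, make the first move that applies.
>
> 1. **Take.** If some $C\in\mathcal C$ is overloaded, remove one pebble from each vertex of $C$ that has one.
> 2. **Put.** If $x(V)<Nk-n$, add one pebble to each vertex of $U$.
> 3. **Delete.** Choose an edge $uv$ inside $U$, with its ends named so that $x_u\le x_v$. Set $x_u=0$ and remove $u$ from $U$.
>
> Return $U$.

The vector $x$ is always nonnegative, integral and zero outside $U$. Overloaded sets are always sought in the original graph $G$.

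We first show that deletions are safe.

**Lemma 3.1.** *After every Delete move, $U$ contains a stable set of size $k$.*

*Proof.* Before the move no set is overloaded and $x(V)\ge Nk-n$. In particular $x_u+x_v\le 2n+1$, so $x_u\le n$. After the move, still no set is overloaded, and

$$x(V)\ \ge\ Nk-2n\ >\ N(k-1).$$

By $t$-perfection, $x/N$ is a convex combination, with positive coefficients, of characteristic vectors of stable sets. These sets lie in $U$, because $x$ is zero outside $U$. Their weighted average size is $x(V)/N>k-1$, so one of them has at least $k$ vertices. ∎

It remains to count the moves.

**Lemma 3.2.** *If $k\le\alpha(G)$, then* Pebble$(k)$ *stops after at most $3n^3$ moves.*

*Proof.* Suppose that the procedure makes at least $T$ moves. After move $T$, the set $U$ contains a stable set $S$ of size $k$. This follows from Lemma 3.1 if a vertex has been deleted, and from $k\le\alpha(G)$ otherwise. Since $U$ only shrinks, $S\subseteq U$ throughout the first $T$ moves. For these moves define

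$$
d_v=\begin{cases}x_v-N,& v\in S,\\ x_v,& v\notin S,\end{cases}
\qquad\qquad
\Phi=\sum_{v\in V}\frac{d_v(d_v+1)}{2}.
$$

Every term of $\Phi$ is nonnegative, since $d_v$ is an integer. Initially $\Phi=kN(N-1)/2=knN$. Removing a pebble from $v$ lowers $\Phi$ by $d_v$, and adding one raises $\Phi$ by $d_v+1$. Here and below, all values are taken before the move.

*Take.* Let $A$ be the set of vertices of $C$ that have a pebble. Since $S$ is stable and $C$ is overloaded, $\Phi$ drops by

$$d(A)=x(C)-N|A\cap S|\ \ge\ x(C)-N\lfloor |C|/2\rfloor\ \ge\ 1 .$$

*Put.* Since $S\subseteq U$ and $x(V)<Nk-n$, the change in $\Phi$ is

$$d(U)+|U|=x(V)-Nk+|U|\ \le\ -1 .$$

*Delete.* The deleted vertex is not in $S$, so its term becomes zero and $\Phi$ does not increase.

Hence at most $knN$ of the $T$ moves are Take or Put moves, and at most $n$ are Delete moves. This gives $T\le n^2(2n+1)+n\le 3n^3$. ∎

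## 4 Constructing a maximum stable set

Call $k$ *successful* if Pebble$(k)$ stops within $3n^3$ moves. The algorithm finds the largest successful $k\in\{1,\dots,n\}$ by binary search, abandoning each run that exceeds this limit. It outputs the set returned for that $k$.

**Theorem 4.1.** *A maximum cardinality stable set of a $t$-perfect graph with $n$ vertices and $m$ edges can be computed by a combinatorial algorithm with $O(n^4m\log n)$ operations on integers of $O(\log n)$ bits.*

*Proof.* By Lemma 3.2, every $k\le\alpha(G)$ is successful. Conversely, if Pebble$(k)$ stops, then the returned set $U$ is stable. As $G$ has an edge, the last move was a Delete move, so $|U|\ge k$ by Lemma 3.1. The successful values are therefore exactly $1,\dots,\alpha(G)$, and the output is a maximum stable set.

There are $O(\log n)$ runs of at most $3n^3$ moves, and each move costs $O(nm)$ operations by Lemma 2.1. A pile grows by at most one pebble per move, so all numbers have $O(\log n)$ bits. ∎

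## Final remarks

Once its constants are set, Pebble$(k)$ only adds, subtracts and compares small integers. The polytope $P(G)$ appears only in the analysis, and $t$-perfection is used once, in Lemma 3.1. It is applied there to $G$ itself, which is why no statement about subgraphs is needed.

Like the theorem of [7], Theorem 4.1 concerns maximum cardinality. Lemma 3.1 uses the fact that stable sets of different sizes differ by at least one, which is large compared with the grid spacing $1/N$. We do not obtain a polynomial algorithm for vertex weights given in binary.
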